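\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Optimal Multi-Modes Switching with\\ Rapidly Oscillating Periodic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite horizon $m$-modes switching problem when the costs are non-negative continuous functions of time and of the driving Brownian motion, periodic in both, with periods tending to zero. Their shape is arbitrary. Along a subsequence which does not depend on the profits, the values converge at every positive time to the smallest supersolution of an effective system. If the limit has no free loop, this is a system with constant switching costs and an additional coupling term, and we characterize the terms which occur. Each of them occurs for costs satisfying the strict triangle inequality and $g_{ij}+g_{ji}>\alpha$. These two conditions do not prevent free loops in the limit. For every $m\geq3$ we construct costs satisfying them whose limit is not described by any such system with a coupling term independent of the profits.
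\end{abstract}

\noindent\textbf{Keywords.} Optimal switching, Homogenization, Inter-connected obstacles, Strange term, Free loops, Backward stochastic differential equations

\noindent\textbf{AMS Classification subjects.} 60G40, 93E20, 35B27, 49L25, 60H30

\section{Introduction}

A plant can be run in $m$ modes. It earns $\psi_i(t)dt$ in mode $i$, and a change from mode $i$ to mode $j$ costs $g_{ij}(t,x)$, where $x$ is the current value of a random factor. Suppose that these costs move much faster than the profits, so that many short occasions to switch cheaply come and go before the profits have changed. Anyone who has to value the plant will ask two questions:

$(i)$ can the costs be replaced by an averaged model, the same for all profits?

$(ii)$ which averaged models arise in this way?

For fixed costs the problem is well understood. Djehiche, Hamad\`ene and Popier \cite{DHP} and El Asri and Hamad\`ene \cite{EH} solved it when $g_{ij}\geq\alpha>0$. El Asri \cite{E} allowed the costs to vanish, under the conditions
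\begin{equation}\label{adm}
g_{ij}+g_{jk}>g_{ik}\quad(j\neq i,k),\qquad g_{ij}+g_{ji}>\alpha\quad(i\neq j).
\end{equation}
More general costs are treated in \cite{HZ,HM,M}. The second condition in (\ref{adm}) is meant to put a price on a round trip. However it is pointwise, and the two halves of a round trip can be made at different points. The costs $g_{12}=2\alpha\sin^2nx$, $g_{21}=2\alpha\cos^2nx$ satisfy (\ref{adm}), and for a Brownian factor they make switching free as $n\to\infty$. So the class of problems of \cite{E} is not closed, and one may ask what its limits are.

We treat this question for continuous costs $g^n_{ij}(t,B_t)\geq0$, where $B$ is the Brownian motion and $g^n$ is periodic in $t$ and $x$ with periods tending to zero. No scaling relation or uniform bound is assumed. The profits are arbitrary square integrable adapted processes. There are three results.

First, along a subsequence which does not depend on $\psi$, the values converge at all positive times to the smallest supersolution of an effective system, given by constant costs $\bar g_{ij}\in[0,\infty]$ and a convex Hamiltonian $H(y,\psi)$ (Theorem \ref{main}). If $\bar g_{ij}+\bar g_{ji}>0$ for all $i\ne j$, then $H(y,\psi)=\psi+G(y)$. For Markovian profits, with generator $\mathcal A$, the effective system is then the probabilistic form of
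\begin{equation}\label{sys}
\min\Big\{v_i-\max_{j\neq i}(v_j-\bar g_{ij}),\;-\partial_tv_i-\mathcal Av_i-\psi_i-G_i(v)\Big\}=0,\qquad v_i(T,\cdot)=0.
\end{equation}

Second, in this case without free loops we determine all the pairs $(\bar g,G)$ which occur (Theorem \ref{class}). The matrix $\bar g$ is only subject to the triangle inequality, and $G$ ranges over the closure of a cone generated by finite decision trees. All these pairs are reached under (\ref{adm}), whatever $\alpha$ is. For two modes, $G$ always has the form produced by offers to switch which arrive at Poisson times with random prices, a variant of the model of Liang and Wei \cite{LW}. For three modes this is no longer true.

Third, when $m\geq3$ and a free loop appears in the limit, the additional term can depend on the profits. We construct costs satisfying (\ref{adm}) for which no system (\ref{sys}) gives the limit for all $\psi$ (Theorem \ref{free}). Among modes which can be exchanged for free, the manager must then choose between the one which earns most and the one which is best placed for a rare cheap exit. This cannot happen under the hypothesis $g^n_{ij}\geq\alpha$ of \cite{DHP,EH}. For limits with free loops and $m\ge3$ we give a family of effective Hamiltonians, but not a complete list.

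For one unknown function, the appearance of an extra term under oscillating constraints is classical. It is the ``strange term'' of Cioranescu and Murat \cite{CM}. The general form of limits of scalar elliptic obstacle problems was found by Dal Maso and Longo \cite{DL} and Attouch and Picard \cite{AP}; see \cite{BDM} for a probabilistic approach and \cite{CaM} for random obstacles. A two-modes problem reduces to a double obstacle problem, so Corollary \ref{two} below is a parabolic counterpart of those results. The vector-valued theory \cite{DDV,F} rests on the minimization of an energy, whereas inter-connected obstacles reflect obliquely. Mitake and Tran \cite{MT} homogenize systems in which the modes change at prescribed fast rates, without switching costs. We know of no earlier work on oscillating switching costs with three or more modes.

Several tools are borrowed. Smallest supersolutions are built by penalization as in Peng \cite{P}. The convergence proof follows the pattern of monotonicity and consistency of Barles and Souganidis \cite{BS}, and smooths supersolutions by averaging, as Krylov \cite{K} does for convex equations. The convex combination with a strictly feasible vector is also used in the uniqueness proof of \cite{E}.

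Section 2 fixes the setting. In Section 3 we obtain $\bar g$ and $H$ from a cell problem. Section 4 proves the convergence of the values and Section 5 describes the limits. Section 6 gives examples. The appendix contains the construction of costs which imitate a given decision tree.

\section{Assumptions and formulation of the problem}

Fix $T>0$ and integers $m\geq2$, $d\geq1$. Let $(B_t)_{t\geq0}$ be a $d$-dimensional Brownian motion and $(\F_t)$ its completed filtration. Vectors of $\R^m$ are ordered coordinatewise. We write $|a|=\max_i|a_i|$ and $\osc a=\max a-\min a$. The canonical basis is $(e_i)$, and $e=\sum_ie_i$, $\bar e_i=e-e_i$. The profit $\psi$ belongs to the set $\mathcal M^2$ of progressively measurable $\R^m$-valued processes with $E\int_0^T|\psi(r)|^2dr<\infty$.

\begin{defi}
A \emph{cost} is a bounded continuous function $g=(g_{ij})$ on $[0,\infty)\times\R^d$ with $g_{ij}\geq0$ and $g_{ii}=0$. It is \emph{$\alpha$-admissible} if (\ref{adm}) holds at every point. A sequence of costs $(g^n)$ is \emph{oscillating} if $g^n$ is $\theta_n$-periodic in $t$ and $\varepsilon_n\mathbb Z^d$-periodic in $x$, with $\theta_n,\varepsilon_n\to0$.
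\end{defi}

A strategy $u$ on $[s,t)$ from mode $\xi_0=i$ consists of stopping times $s\leq\tau_1\leq\tau_2\leq\cdots$, of which a.s.\ finitely many are less than $t$, and of $\F_{\tau_k}$-measurable modes $\xi_k$. Let $u_r$ be the mode reached by the switches made strictly before $r$, and $C_{s,r}(u)=\sum_kg_{\xi_{k-1}\xi_k}(\tau_k,B_{\tau_k})\mathbf 1_{[\tau_k<r]}$. For an integrable $\F_t$-measurable vector $\zeta$ put
\[
\EE^{\psi}_{s,t}[\zeta]_i=\esssup_uE\Big[\zeta_{u_t}+\int_s^t\psi_{u_r}(r)dr-C_{s,t}(u)\,\Big|\,\F_s\Big].
\]
A superscript $n$ refers to the cost $g^n$. We are interested in the values $Y^n_t=\EE^{n,\psi}_{t,T}[0]$.

We use the following standard facts (see \cite{EK,DHP}). The conditional payoffs are directed upwards, so that the supremum commutes with expectation, and $\EE^\psi_{r,t}=\EE^\psi_{r,s}\circ\EE^\psi_{s,t}$ for $r\leq s\leq t$. The operator is monotone, and $\EE^\psi_{s,t}[\zeta+\eta e]=\EE^\psi_{s,t}[\zeta]+E[\eta|\F_s]e$ for scalar $\eta$. Comparing the payoffs of one strategy gives
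\begin{equation}\label{contr}
\big|(\EE^{\psi}_{s,t}[\zeta]-\EE^{\psi'}_{s,t}[\zeta'])^+\big|\leq E\Big[|(\zeta-\zeta')^+|+\int_s^t|\psi-\psi'|dr\,\Big|\,\F_s\Big].
\end{equation}
Finally, if $a$ and $p$ are bounded $\F_s$-measurable vectors, then $\EE^p_{s,t}[a]=S_{s,t}(a,p,B_s)$. Here $S_{s,t}(a,p,x)$ is the deterministic value with terminal reward $a$ and constant profit $p$, when the Brownian motion starts from $x$ at time $s$.

We now introduce the objects which describe the limit.

\begin{defi}
A \emph{cost matrix} is a matrix $\bar g$ with entries in $[0,\infty]$ such that $\bar g_{ii}=0$ and $\bar g_{ik}\leq\bar g_{ij}+\bar g_{jk}$. We write $i\sim j$ if $\bar g_{ij}=\bar g_{ji}=0$, and call $\bar g$ \emph{loop-free} if this happens only for $i=j$. We set
\[
D=\{a\in\R^m:\ a_j-a_i\leq\bar g_{ij}\ \text{for all } i,j\},\qquad D^\circ=\{a\in D:\ a_j-a_i<\bar g_{ij}\ \text{if } i\not\sim j\}.
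\]
\end{defi}

The relation $\sim$ is an equivalence, and the elements of $D$ are constant on its classes. The smallest element of $D$ above $a$ is $\Pi a$, where
\begin{equation}\label{pi}
(\Pi a)_i=\max_j(a_j-\bar g_{ij}).
\end{equation}
For $c\geq0$ the vectors $(\bar g_{jl}\wedge c)_{l}$ lie in $D$, so $\bar g_{ij}=\sup_{a\in D}(a_j-a_i)$. The average $a^*$ of $0$ and of these $m$ vectors with $c=1$ is non-negative and lies in $D^\circ$. Also $(1-\eta)D+\eta a^*\subset D^\circ$ for $0<\eta\leq1$.

\begin{defi}
Let $H:\R^m\times\R^m\to(-\infty,\infty]^m$. A \emph{supersolution} for $(H,\psi)$ is a c\`adl\`ag adapted process $Y$ such that $Y_T\geq0$, $E\int_0^T|H(Y_r,\psi(r))|dr<\infty$, and each $Y^i_t+\int_0^tH_i(Y_r,\psi(r))dr$ is a supermartingale on $[0,T]$.
\end{defi}

The obstacles are contained in this definition: if $|H(a,p)|=\infty$ for $a\notin D$, then a supersolution satisfies $Y^i_t\geq Y^j_t-\bar g_{ij}$ for $t<T$.

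\section{The cell problem}

\subsection{Compactness}

With $h=t-s$, each coordinate of $S=S^n_{s,t}(\cdot,\cdot,x)$ is convex and non-decreasing in $(a,p)$, and
\begin{equation}\label{basic}
S(a+ce,p+c'e)=S(a,p)+(c+hc')e,\qquad a+hp\leq S(a,p)\leq(\max a+h\max p)e.
\end{equation}
In particular $|S(a,p)-S(a',p')|\leq|a-a'|+h|p-p'|$.

\begin{lem}\label{compact}
Every oscillating sequence has a subsequence for which there are deterministic maps $S_h$, continuous in $h>0$, such that
\begin{equation}\label{cv}
\EE^{n,p}_{s,s+h}[a]\longrightarrow S_h(a,p)\quad\text{in }L^1
\end{equation}
for all $s,h>0$ and all bounded $\F_s$-measurable $a,p$. Moreover $S_{h+h'}(a,p)=S_h(S_{h'}(a,p),p)$.
\end{lem}

\noindent\textit{Proof.} By the Lipschitz bound and (\ref{basic}) it is enough to consider deterministic $a$ and $p\geq0$. The manager may stay idle, so $S^n_{s,t}$ increases with $t$, and
\begin{equation}\label{idle}
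S^n_{s,t}(a,p,x)\geq E\,S^n_{s+\delta,t}(a,p,x+B_\delta),\qquad0<\delta<t-s.
\end{equation}
Hence the mean $\mu^n_{s,t}$ of $S^n_{s,t}(a,p,\cdot)$ over a period cell increases with the interval $[s,t]$. It does not change when the interval is shifted by $\theta_n$. Therefore
\[
\mu^n_{0,h-\theta_n}\leq\mu^n_{s,s+h}\leq\mu^n_{0,h+\theta_n}.
\]
By Helly's theorem and the Lipschitz bound, along a subsequence $\mu^n_{0,h}$ has a limit $S_h(a,p)$ for all $h,a,p$. Call $h$ good if $S_\cdot(a,p)$ is continuous at $h$ for all $(a,p)$. All but countably many $h$ are good.

For fixed $\delta>0$, the law of $x+B_\delta$ modulo $\varepsilon_n\mathbb Z^d$ approaches the uniform law in total variation, uniformly in $x$. Let $h$ be good. Then $E\,S^n_{s,s+h}(a,p,B_s)\to S_h(a,p)$. On the other hand (\ref{idle}) gives $S^n_{s,s+h}(a,p,x)\geq S_{h-2\delta}(a,p)-o(1)$ uniformly in $x$, for every small $\delta$. These two facts imply (\ref{cv}).

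By dynamic programming and (\ref{contr}), the semigroup identity holds when $h$, $h'$ and $h+h'$ are good. Given any $h>0$, choose $s\in(0,h)$ with $s$ and $h-s$ good. For small $\delta$ outside a countable set,
\[
|S_{h+\delta}(a,p)-S_{h-\delta}(a,p)|\leq|S_{s+\delta}(a,p)-S_{s-\delta}(a,p)|,
\]
and the right-hand side tends to $0$ with $\delta$. So every $h$ is good. $\Box$

\medskip
An oscillating sequence which satisfies the conclusions of Lemma \ref{compact} will be called \emph{convergent}. We fix one until the end of Section 4.

\subsection{The effective switching costs}

\begin{lem}\label{hard}
There is a cost matrix $\bar g$ such that, with $\Pi$ given by (\ref{pi}),
\begin{equation}\label{proj}
\lim_{h\downarrow0}S_h(a,p)=\Pi a,\qquad S_h(\Pi a,p)=S_h(a,p)\in D.
\end{equation}
\end{lem}

\noindent\textit{Proof.} The limit $\Pi'a=\lim_{h\downarrow0}S_h(a,p)$ exists by monotonicity and does not depend on $p$. The semigroup identity and the continuity in $h$ give $S_h(\Pi'a,p)=S_h(a,p)=\Pi'S_h(a,p)$. Thus $\Pi'$ is monotone and idempotent, and $\Pi'a\geq a$. It follows that $\Pi'a$ is the smallest element above $a$ of the closed set $D'$ of its fixed points. Since $0\in D'$, the numbers $\bar g_{ij}=\sup_{b\in D'}(b_j-b_i)$ form a cost matrix, and $D'\subset D$. It remains to prove $D\subset D'$.

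Let $a\in\R^m$. For each pair $(i,j)$ with $a_j>a_i$ let $b^{ij}$ be a vector such that $\gamma_{ij}:=(b^{ij}_j-b^{ij}_i)-(a_j-a_i)>0$. We claim that
\begin{equation}\label{vol}
|S_h(a,0)-a|\leq\osc a\sum_{a_j>a_i}\gamma_{ij}^{-1}\,|S_h(b^{ij},0)-b^{ij}|.
\end{equation}
Let $A_{ij}$ be the event that $g^n_{ij}(r,B_r)<a_j-a_i$ for some $r\in[1,1+h)$. A single switch from $i$ to $j$, at the infimum of these times, shows that $\gamma_{ij}P(A_{ij})\leq E\,\EE^{n,0}_{1,1+h}[b^{ij}]_i-b^{ij}_i$. Outside the union of the $A_{ij}$, every switch from a mode $i$ to a mode $j$ costs at least $a_j-a_i$, so no strategy gains anything for the terminal reward $a$. On this union the gain is at most $\osc a$. Letting $n\to\infty$ gives (\ref{vol}).

Now let $a\in D$ and $0<\lambda<1$. By the definition of $\bar g$ we can apply (\ref{vol}) to $\lambda a$ with all the $b^{ij}$ in $D'$. Letting $h\to0$ gives $\lambda a\in D'$. Hence $a\in D'$. $\Box$

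\subsection{The effective Hamiltonian}

Put $H^h(a,p)=(S_h(a,p)-a)/h$. The function $f=H^h_i$ is convex and has the following properties:
\begin{equation}\label{prop}
\left\{\begin{array}{l}
f \text{ is a non-decreasing function of } (a_j-a_i)_{j} \text{ and } p,\\
f(a,p+ce)=f(a,p)+c,\qquad f(a,p)\geq p_i,\\
f(a,p)\leq\max p\ \text{ if } a_i=\max a.
\end{array}\right.
\end{equation}
Let $O_i=\{a:\ a_j-a_i<\bar g_{ij}\text{ for all }j\neq i\}$, so that $D=\bigcap_i\overline O_i$. Let $\chi_i=\sum_{j\not\sim i}e_j$.

\begin{pro}\label{ham}
As $h\downarrow0$, $H_i^h$ converges locally uniformly on $O_i\times\R^m$ to a finite function $H_i$. Extend it by $H_i(a,p)=\sup_{\delta>0}H_i(a-\delta\bar e_i,p)$ for $a\in\overline O_i$, and by $+\infty$ elsewhere. Then $H_i$ is convex, lower semicontinuous and satisfies (\ref{prop}). Moreover:
\begin{itemize}
\item[$(i)$] if $F_i$ is finite and continuous and $F_i\leq H_i$, then $(F_i-H^h_i)^+\to0$ locally uniformly on $\R^m\times\R^m$;
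\item[$(ii)$] on $D^\circ\times\R^m$, $H$ is finite and continuous and $H^h\to H$ locally uniformly;
\item[$(iii)$] $H_i(a,p)$ depends on $p$ only through $(p_j)_{j\sim i}$.
\end{itemize}
\end{pro}

\noindent\textit{Proof.} \textbf{Step 1.} We first bound $H^h_i$ near a point $a\in O_i$. Choose $\delta>0$ with $a+4\delta\bar e_i\in O_i$ and let $b=\Pi(a+4\delta\bar e_i)$. Then $b_i=a_i$. The map $s\mapsto S_s(b,0)$ is non-decreasing and tends to $b$ as $s\to0$. Choose a point $s$ at which it is differentiable and such that $b':=S_s(b,0)\leq b+\delta e$. Then $H^h_i(b',0)$ is bounded in $h>0$, and $b'_j-b'_i\geq a_j-a_i+3\delta$ for $j\neq i$. By (\ref{prop}),
\[
p_i\leq H^h_i(a',p)\leq H^h_i(b',0)+|p|\qquad\text{if }|a'-a|\leq\delta.
\]
So the convex functions $H^h_i$ are locally bounded, hence locally Lipschitz, on $O_i\times\R^m$, uniformly in $h$.

\textbf{Step 2.} Let $a\in O_i$, $p\geq0$ and $L=\sup_hH^h_i(a,p)$. For $0<h<t$ put $k=\lfloor t/h\rfloor$, $a^0=a$ and $a^l=S_{lh}(a,p)$. For $l\leq k$ we have $a^l\geq a$ and $a^l_i\leq a_i+Lt$. For small $t$, Step 1 gives a constant $L'$ such that
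\[
tH^t_i(a,p)\geq a^k_i-a_i=h\sum_{l<k}H^h_i(a^l,p)\geq kh\,H^h_i(a-Lt\bar e_i,p)\geq kh\,(H^h_i(a,p)-L't).
\]
Letting $h\to0$ and then $t\to0$ we get $\liminf H^t_i(a,p)\geq\limsup H^h_i(a,p)$. So the limit exists, and it is locally uniform by Step 1. The stated extension is the closure of this convex function \cite[Theorem 7.5]{R}. It inherits (\ref{prop}).

\textbf{Step 3.} Let $h\to0$ and $(a_h,p_h)\to(a,p)$ along a sequence. For every $\delta>0$ we eventually have $H^h_i(a_h,p_h)\geq H^h_i(a-\delta\bar e_i,p)-\delta$. If $a\in\overline O_i$, this gives $\liminf H^h_i(a_h,p_h)\geq H_i(a,p)$. If $a\notin\overline O_i$, then $(\Pi(a-\delta\bar e_i))_i>a_i$ for small $\delta$, and the lower limit is $+\infty$ by (\ref{proj}). This proves $(i)$.

For $a\in D^\circ$ let $a'=a-\sum_{j\sim i,\,j\neq i}e_j$. Then $a'\in O_i$ and $\Pi a'=a$. By (\ref{proj}), $H^h_i(a,p)=H^h_i(a',p)$, which tends to $H_i(a',p)$ locally uniformly. This limit is at most $H_i(a,p)$ by monotonicity, and at least $H_i(a,p)$ by the preceding paragraph. This proves $(ii)$.

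\textbf{Step 4.} Take $b\in D^\circ$ and $\rho>0$ such that $b'=b+\rho\chi_i\in D^\circ$. By $(ii)$, $|H^h(b,0)|$ and $|H^h(b',0)|$ are bounded by a constant $L$. For a strategy $u$ on $[1,1+h)$ from mode $i$ and $1<r<1+h$,
\begin{align*}
E[b_{u_{1+h}}-C_{1,1+h}(u)]+\rho P[u_r\not\sim i]
&\leq E\big|\EE^{n,0}_{r,1+h}[b]-b\big|+E[b'_{u_r}-C_{1,r}(u)]\\
&\leq E\big|\EE^{n,0}_{r,1+h}[b]-b\big|+E\big|\EE^{n,0}_{1,r}[b']-b'\big|+b_i.
\end{align*}
Average over $r$, take the supremum over $u$ and let $n\to\infty$. We obtain $S_h(b,\rho\chi_i/h)_i\leq b_i+Lh$. So $H^h_i(b,\kappa\chi_i)\leq L$ when $\kappa\leq\rho/h$, and $H_i(b,\kappa\chi_i)\leq L$ for all $\kappa$.

A closed convex function which is bounded above on a half-line is non-increasing in that direction from every point \cite[Theorem 8.6]{R}. Thus $\kappa\mapsto H_i(a,p+\kappa\chi_i)$ is non-increasing. It is also non-decreasing, so it is constant. If $p'_j=p_j$ for all $j\sim i$, then $p-\kappa\chi_i\leq p'\leq p+\kappa\chi_i$ for large $\kappa$, and $(iii)$ follows. $\Box$

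\medskip
We call $(\bar g,H)$ the \emph{effective data} of the sequence. Only the values of $H$ on $D\times\R^m$ matter for supersolutions. They are the limits of its values on $D^\circ\times\R^m$ along segments from $a^*$ \cite[Corollary 7.5.1]{R}. So we shall specify $H$ on $D^\circ\times\R^m$ only.

\section{Convergence of the value functions}

\subsection{Existence of the smallest supersolution}

For $k\geq1$ define
\[
F^k_i(a,p)=\inf_{\delta\geq0}\{H_i(a-\delta\bar e_i,p)+k\delta\}.
\]
This function is finite and satisfies (\ref{prop}), and $F^k_i(a+\delta\bar e_i,p)\leq F^k_i(a,p)+k\delta$ for $\delta\geq0$. Hence $\Phi(a,p)=ka+F^k(a,p)$ is non-decreasing in all its variables, and $\Phi(a+ce,p+c'e)=\Phi(a,p)+(kc+c')e$. In particular $F^k$ is Lipschitz. For every $\delta>0$,
\[
\min\{H_i(a-\delta\bar e_i,p),\,p_i+k\delta\}\leq F^k_i(a,p)\leq H_i(a,p),
\]
so $F^k\uparrow H$. Let $U^k$ be the continuous square integrable solution \cite{PP} of
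\[
U^k_t=E\Big[\int_t^TF^k(U^k_r,\psi(r))dr\,\Big|\,\F_t\Big].
\]

\begin{pro}\label{minimal}
The sequence $U^k$ increases to the smallest supersolution $Y$ for $(H,\psi)$. If $Y'$ corresponds to $\psi'$, then
\begin{equation}\label{stab}
|Y_t-Y'_t|\leq E\Big[\int_t^T|\psi-\psi'|dr\,\Big|\,\F_t\Big].
\end{equation}
\end{pro}

\noindent\textit{Proof.} If $Z$ is a supersolution for $(F^k,\psi)$, integration by parts gives
\[
Z_t\geq E\Big[\int_t^T\exp(-k(r-t))\,\Phi(Z_r,\psi(r))dr\,\Big|\,\F_t\Big],
\]
with equality for $U^k$. So $\gamma(t)=E|(U^k_t-Z_t)^+|$ satisfies $\gamma(t)\leq k\int_t^T\gamma(r)dr$, and $U^k\leq Z$. Therefore $U^k\leq U^{k+1}$, and $U^k$ lies below every supersolution for $(H,\psi)$. Adding $E[\int_t^T|\psi-\psi'|dr|\F_t]e$ to the solution for $\psi'$ gives a supersolution for $(F^k,\psi)$. This proves (\ref{stab}) for each $U^k$. The choice $\psi'=0$ bounds $U^k$ uniformly in $k$, so the limit $Y$ is finite and satisfies (\ref{stab}).

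The processes $U^{k,i}+\int_0^\cdot\psi_i\,dr$ form an increasing sequence of continuous supermartingales, so $Y$ is c\`adl\`ag \cite[Chapter VI]{DM}. For $l\leq k$ the coordinates of $U^k+\int_0^\cdot F^l(U^k,\psi)dr$ are supermartingales. Let $k\to\infty$, and then $l\to\infty$ by monotone convergence. This shows that $Y$ is a supersolution. $\Box$

\subsection{The homogenization theorem}

\begin{theo}\label{main}
Every oscillating sequence of costs has a convergent subsequence. Let $(g^n)$ be convergent, with effective data $(\bar g,H)$.
\begin{itemize}
\item[$(i)$] For every $\psi\in\mathcal M^2$ and $0<t\leq T$, $Y^n_t$ converges in $L^2$ to $Y_t$, where $Y$ is the smallest supersolution for $(H,\psi)$.
\item[$(ii)$] If $\bar g$ is loop-free, then $H(a,p)=p+G(a)$ with $G=H(\cdot,0)$. This is the case if $g^n_{ij}\geq\alpha>0$ for all $n$ and $i\neq j$.
\end{itemize}
\end{theo}

\noindent\textit{Proof.} The first assertion is Lemma \ref{compact}. If $\bar g$ is loop-free, Proposition \ref{ham}$(iii)$ gives $H_i(a,p)=H_i(a,p_ie)=p_i+H_i(a,0)$. If $g^n_{ij}\geq\alpha$, then $S_h(a,0)=a$ whenever $\osc a\leq\alpha$, so $\bar g_{ij}\geq\alpha$. We prove $(i)$ in four steps.

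\textbf{Step 1.} Both $|Y^n_t|$ and $|Y_t|$ are at most $E[\int_t^T|\psi|dr|\F_t]\in L^2$, so convergence in $L^1$ is enough. By (\ref{contr}) and (\ref{stab}) we may assume that $\psi$ is bounded and has continuous paths. Fix $t\in(0,T)$.

\textbf{Step 2.} Let $Z$ be a bounded continuous process such that $Z+\int_0^\cdot f_rdr$ is a martingale, for some bounded progressively measurable $f$. We claim:
\begin{itemize}
\item[(a)] if $Z_T\leq0$ and $f\leq F^k(Z,\psi)$ for some $k$, then $E|(Z_t-Y^n_t)^+|\to0$;
\item[(b)] if $Z_T\geq0$, $Z$ stays in a compact subset of $D^\circ$ and $f\geq H(Z,\psi)$, then $E|(Y^n_t-Z_t)^+|\to0$.
\end{itemize}
Let $h=(T-t)/N$, $t_l=t+lh$ and $\Delta_l=\EE^{n,\psi}_{t_l,t_{l+1}}[Z_{t_{l+1}}]-Z_{t_l}$. By dynamic programming and (\ref{contr}), the quantities in (a) and (b) are at most $\sum_{l<N}E|\Delta_l^-|$ and $\sum_{l<N}E|\Delta_l^+|$ respectively. Fix a small $\delta>0$ and put
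\[
\Gamma_l=[\,|Z_{t_{l+1}}-Z_{t_l}|>\delta\,],\qquad
\rho_l=E\Big[4\|Z\|_\infty\mathbf 1_{\Gamma_l}+\int_{t_l}^{t_{l+1}}|\psi(r)-\psi(t_l)|dr\,\Big|\,\F_{t_l}\Big].
\]
The Burkholder--Davis--Gundy inequality gives
\[
\delta^4\sum_lP(\Gamma_l)\leq Ch^3+C\sum_iE\Big[\langle Z^i\rangle_T\max_l\big(\langle Z^i\rangle_{t_{l+1}}-\langle Z^i\rangle_{t_l}\big)\Big].
\]
Since $\langle Z^i\rangle_T\in L^2$, dominated convergence shows that $\sum_lE\rho_l\to0$ as $h\to0$.

Fix $i$ and $l$, and write $a=Z_{t_l}$, $p=\psi(t_l)$, $\zeta=Z_{t_{l+1}}$ and $I=E[\int_{t_l}^{t_{l+1}}f^i_rdr|\F_{t_l}]=E[a_i-\zeta_i|\F_{t_l}]$. Outside $\Gamma_l$ the vector $\zeta-(\zeta_i-a_i)e$ is at least $a-2\delta\bar e_i$. In case (b) it is also at most $a+2\delta\chi_i$ there, because $\zeta$ and $a$ are constant on the class of $i$. Hence, in cases (a) and (b) respectively,
\begin{align*}
\Delta^i_l&\geq\EE^{n,p}_{t_l,t_{l+1}}[a-2\delta\bar e_i]_i-a_i-I-\rho_l\ \longrightarrow\ hH^h_i(a-2\delta\bar e_i,p)-I-\rho_l,\\
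\Delta^i_l&\leq\EE^{n,p}_{t_l,t_{l+1}}[a+2\delta\chi_i]_i-a_i-I+\rho_l\ \longrightarrow\ hH^h_i(a+2\delta\chi_i,p)-I+\rho_l.
\end{align*}
The limits hold in $L^1$ as $n\to\infty$, by (\ref{cv}). In case (b), $a+2\delta\chi_i$ stays in a fixed compact subset of $D^\circ$. By parts $(i)$ and $(ii)$ of Proposition \ref{ham} we have, respectively,
\[
H^h_i(a-2\delta\bar e_i,p)\geq F^k_i(a,p)-\omega,\qquad H^h_i(a+2\delta\chi_i,p)\leq H_i(a,p)+\omega,
\]
where $\omega=\omega(h,\delta)\geq0$ is deterministic and $\lim_{\delta\to0}\limsup_{h\to0}\omega=0$. Let $\varphi_r$ denote $F^k(Z_r,\psi(r))$ in case (a) and $H(Z_r,\psi(r))$ in case (b). It is a bounded continuous process. In both cases the upper limit in $n$ of the quantity to be estimated is at most
\[
m\Big(T\omega+\sum_lE\rho_l+\sum_lE\int_{t_l}^{t_{l+1}}|\varphi_r-\varphi_{t_l}|dr\Big).
\]
Letting $h\to0$ and then $\delta\to0$ proves the claim.

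\textbf{Step 3.} Apply (a) to $Z=U^k$ and let $k\to\infty$. We get $E|(Y_t-Y^n_t)^+|\to0$.

\textbf{Step 4.} Put $Y=0$ and $\psi=0$ after $T$. Since $Y_T=0$ and $H(0,0)=0$, the supermartingale property holds on $[0,\infty)$. For $0<\eta<1$ let
\[
\tilde Y_s=\frac1\eta E\Big[\int_s^{s+\eta}Y_rdr\,\Big|\,\F_s\Big],\qquad
\tilde\psi(s)=\frac1\eta E\Big[\int_s^{s+\eta}\psi(r)dr\,\Big|\,\F_s\Big].
\]
As for Meyer's approximate Laplacians \cite[Chapter VII]{DM}, $\tilde Y+\int_0^\cdot\tilde f_rdr$ is a martingale, where $\tilde f_s=(Y_s-E[Y_{s+\eta}|\F_s])/\eta$. So $\tilde Y$ is bounded and continuous, and the same argument applies to $\tilde\psi$. The supermartingale property and Jensen's inequality give
\[
\tilde f_s\geq\frac1\eta E\Big[\int_s^{s+\eta}H(Y_r,\psi(r))dr\,\Big|\,\F_s\Big]\geq H(\tilde Y_s,\tilde\psi(s)).
\]
In particular $\tilde Y$ takes its values in $D$. Set
\[
Z=(1-\eta)\tilde Y+\eta a^*,\qquad\psi'=(1-\eta)\tilde\psi-\eta|H(a^*,0)|e.
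\]
Then $Z$ stays in a compact subset of $D^\circ$ and $Z_T\geq0$. By convexity, $H(Z,\psi')\leq(1-\eta)\tilde f$. So (b) applies with the profit $\psi'$, and (\ref{contr}) yields
\[
\limsup_nE|(Y^n_t-Y_t)^+|\leq E|Z_t-Y_t|+E\int_0^T|\psi-\psi'|dr.
\]
The right-hand side tends to $0$ with $\eta$, because $Y$ and $\psi$ are bounded and right-continuous on $[0,T)$. $\Box$

\begin{cor}
Assume that $\bar g$ is finite and loop-free, and that $G$ coincides on $D$ with a Lipschitz map on $\R^m$ whose $i$-th coordinate is non-decreasing in $a_j$ for $j\neq i$. Let $X$ be a diffusion driven by $B$, with generator $\mathcal A$ and continuous coefficients which are uniformly Lipschitz in $x$. Let the profit be $\psi(t,X_t)$, with $\psi$ continuous and of polynomial growth. Then $Y^n_t\to v(t,X_t)$ in $L^2$ for $0<t\leq T$, where $v$ is the unique continuous viscosity solution of (\ref{sys}) with polynomial growth.
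\end{cor}

\noindent\textit{Proof.} Under these hypotheses Hamad\`ene and Morlais \cite{HM} prove that $v$ exists and is unique. They also show that $Y'=v(\cdot,X)$ solves the reflected system with generator $\psi+G(Y')$, and that it is the value of the switching problem with this profit and costs $\bar g$. So $Y'$ is a supersolution and $Y\leq Y'$. By optional sampling along any strategy, $Y$ is at least the value with profit $\psi+G(Y)$ and costs $\bar g$. Then (\ref{contr}) gives $E|Y'_t-Y_t|\leq C\int_t^TE|Y'_r-Y_r|dr$, and $Y=Y'$. $\Box$

\section{Characterization of the limit systems}

For $i\neq j$ and $c\geq0$ let $W^c_{ij}:\R^m\to\R^m$ replace $a_i$ by $\max(a_i,a_j-c)$ and leave the other coordinates unchanged. It is the value of one offer to go from $i$ to $j$ at price $c$.

\begin{defi}
Let $\TT$ be the smallest set of maps which contains $\id$ and all the $W^c_{ij}$ and is stable under composition and convex combination. Let $\mathcal C$ be the convex cone $\{\lambda(R-\id):\lambda\geq0,\ R\in\TT\}$.
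\end{defi}

An element $R$ of $\TT$ is the value of a finite decision tree made of offers and coin tosses. If such a tree is played instantly at the times of a Poisson process of rate $\lambda$, it adds $\lambda(R-\id)$ to the dynamic programming equation.

The closure $\overline\TT$ for locally uniform convergence is convex and stable under composition. Its elements are monotone, commute with the addition of $ce$, and satisfy $a\leq Ra\leq(\max a)e$. Given any matrix of non-negative prices, the value of the best chain of instantaneous switches belongs to $\TT$: compose all the offers with finite price, and repeat this $m$ times. In particular $\Pi\in\TT$.

We say that a cost on $[0,\theta]\times\R^d$ is \emph{$M$-simple} if its off-diagonal entries lie in $(0,M]$, if at each point at most one of them differs from $M$, and if all of them equal $M$ at times $0$ and $\theta$. Then $g_{ij}+g_{jk}>M$ for $j\neq i,k$. So an $M$-simple cost is $\alpha$-admissible when $M\geq\alpha$. The next lemma is proved in the appendix.

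\begin{lem}\label{device}
Let $R\in\TT$ and $M,\eta>0$. There are $\theta>0$ and an $M$-simple cost on $[0,\theta]\times\R^d$, $\mathbb Z^d$-periodic in $x$, such that $|S_{0,\theta}(a,0,x)-Ra|\leq\eta$ for all $x$ and all $a$ with $\osc a\leq M$.
\end{lem}

We say that such a cost \emph{imitates} $R$ with accuracy $\eta$. By Brownian scaling, for every integer $k\geq1$ the cost $g(k^2t,kx)$ does so too, with duration $\theta/k^2$ and period $1/k$.

\begin{pro}\label{real}
Let $\bar g$ be a cost matrix and $\alpha>0$. Let $G^1,\dots,G^q$ be locally uniform limits on $D^\circ$ of elements of $\mathcal C$. Then there is a convergent sequence of $\alpha$-admissible costs with effective costs $\bar g$ and
\begin{equation}\label{formula}
H_i(a,p)=\frac1q\sum_{\ell=1}^q\max_{j\sim i}\{p_j+G^\ell_j(a)\},\qquad a\in D^\circ.
\end{equation}
\end{pro}

\noindent\textit{Proof.} \textbf{Step 1.} Let $G^{n,\ell}\in\mathcal C$ converge to $G^\ell$. Choose $\vartheta_n\to0$ so small that $R_{n,\ell}=\id+\vartheta_nG^{n,\ell}\in\TT$. For $n\geq\max(3,\alpha)$ we define an $n$-simple cost on an interval of length $\vartheta_n$, called phase $\ell$. It begins with a cost which imitates $\Pi$, ends with one which imitates $R_{n,\ell}$, and has all off-diagonal entries equal to $n$ in between. The imitating costs have accuracy and duration at most $\vartheta_n/n$, and a common spatial period at most $1/n$. Let $g^n$ run through the phases $1,\dots,q$ periodically, so that $\theta_n=q\vartheta_n$. This sequence is oscillating and $\alpha$-admissible. We pass to a convergent subsequence.

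\textbf{Step 2.} Let $(a,p)$ stay in a bounded set. For large $n$ no switch at price $n$ is profitable. The profit earned during the two imitations is at most $2|p|\vartheta_n/n$ in absolute value. So the value over phase $\ell$ with terminal reward $a$ equals
\[
P_{n,\ell}(a):=\Pi(R_{n,\ell}\,a+\vartheta_np)
\]
up to an error $O(\vartheta_n/n)$, uniformly in $x$. Let $Q_n=P_{n,1}\circ\cdots\circ P_{n,q}$. Since $|P_{n,\ell}(a)|\leq|a|+\vartheta_n|p|$, the iterates stay bounded over a bounded time. By (\ref{contr}), the value over $\lfloor h/\theta_n\rfloor$ complete periods is therefore $Q_n^{\lfloor h/\theta_n\rfloor}(a)+o(1)$.

For $p\geq0$ the expected value increases with the time interval. Place these periods so that they contain $[1+\delta,1+h-\delta]$ and are contained in $[1-\delta,1+h+\delta]$. From (\ref{cv}) and the continuity of $S_h$ we obtain
\[
S_h(a,p)=\lim_nQ_n^{\lfloor h/\theta_n\rfloor}(a).
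\]
By (\ref{basic}) this holds for every $p$. In particular $S_h(a,p)\in D$.

\textbf{Step 3.} If $a$ lies in a compact subset of $D^\circ$, then $R_{n,\ell}\,a+\vartheta_np=a+O(\vartheta_n)$. For large $n$ only the indices $j\sim i$ then count in (\ref{pi}), and
\[
P_{n,\ell}(a)_i=a_i+\vartheta_n\max_{j\sim i}\{p_j+G^{n,\ell}_j(a)\}.
\]
So for $a\in D^\circ$ and small $h$, the iterates stay in $D^\circ$ within $O(h)$ of $a$. As the $G^\ell$ are continuous, $(S_h(a,p)-a)/h$ converges to the right-hand side of (\ref{formula}). Thus the closed set of fixed points of $\lim_{h\downarrow0}S_h$ contains $D^\circ$, and by Step 2 it is contained in $D$. It equals $D$, and the effective costs are $\bar g$. $\Box$

\begin{theo}\label{class}
Let $\bar g$ be a loop-free cost matrix, $G:D^\circ\to\R^m$ and $\alpha>0$. The following are equivalent:
\begin{itemize}
\item[$(i)$] $\bar g$ and $H(a,p)=p+G(a)$ are the effective data of a convergent sequence of costs;
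\item[$(ii)$] they are the effective data of a convergent sequence of $\alpha$-admissible costs;
\item[$(iii)$] $G$ is a locally uniform limit on $D^\circ$ of elements of $\mathcal C$.
\end{itemize}
\end{theo}

\noindent\textit{Proof.} Proposition \ref{real} with $q=1$ shows that $(iii)$ implies $(ii)$, which implies $(i)$. Assume $(i)$. By Proposition \ref{ham}$(ii)$ it is enough to show that $S_h(\cdot,0)\in\overline\TT$. By (\ref{cv}) this follows if, for each fixed cost $g$, the map $a\mapsto E\,\EE^0_{1,1+h}[a]$ belongs to $\overline\TT$.

Allow switches only at the times $t_l=1+lh/N$, $0\le l<N$. The value at $(t_l,x)$, as a function of $a$, is given by
\[
V_N(x)=\id,\qquad V_l(x)=\Pi_{t_l,x}\circ E\,V_{l+1}(x+B_{h/N}),
\]
where $\Pi_{t,x}\in\TT$ is the value of the best chain of switches at the prices $g(t,x)$. As $\overline\TT$ is closed, convex and stable under composition, $E\,V_0(B_1)\in\overline\TT$.

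These values converge to the unrestricted value as $N\to\infty$. Indeed the costs are non-negative, so any strategy can be stopped after a large fixed number of switches with an arbitrarily small loss. Its switching times can then be rounded up to the grid, and the payoff converges because $g$ is bounded and continuous. All the maps are $1$-Lipschitz, so the convergence is locally uniform in $a$. $\Box$

\begin{cor}\label{two}
Let $m=2$. The loop-free effective data are exactly the following: $\bar g_{12},\bar g_{21}\in[0,\infty]$ are not both zero, and for $\{i,j\}=\{1,2\}$
\[
G_i(a)=\int_{[0,\bar g_{ij})}(a_j-a_i-c)^+\,\nu_{ij}(dc),
\]
where $\nu_{ij}$ is a non-negative locally finite measure on $[0,\bar g_{ij})$. The only other possibility is $\bar g=0$, and then $Y^1_t=Y^2_t=E[\int_t^T\max(\psi_1,\psi_2)dr|\F_t]$. All these limits occur for $\alpha$-admissible costs, for every $\alpha>0$.
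\end{cor}

\noindent\textit{Proof.} By Proposition \ref{ham}, $G_i$ is a convex function of $w=a_j-a_i$ which is finite for $w<\bar g_{ij}$ and zero for $w\leq0$. Take for $\nu_{ij}$ its second derivative. Conversely $(a_j-a_i-c)^+e_i=W^c_{ij}a-a$, so Riemann sums show that Theorem \ref{class}$(iii)$ holds. If $\bar g=0$, then $D=\R e$. On this line $H_1=H_2$ by (\ref{proj}), and (\ref{prop}) gives $H_i=\max p$. This case occurs by Proposition \ref{real}. $\Box$

\medskip
So for two modes the limit is always the smallest supersolution for a Hamiltonian $p+G'(a)$, where $G'=+\infty$ outside $D$ accounts for the obstacles. (If $\bar g=0$, take $G'=0$ on $D$.) With three modes this fails.

\begin{theo}\label{free}
Let $m\geq3$ and $\alpha>0$. There is a convergent sequence of $\alpha$-admissible costs with the following property. There is no $G':\R^m\to(-\infty,\infty]^m$ with lower semicontinuous coordinates such that, for every constant profit, the limit $Y$ of the values is the smallest supersolution for the Hamiltonian $p+G'(a)$.
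\end{theo}

\noindent\textit{Proof.} Let $\bar g_{ij}=0$ and $\bar g_{im}=\bar g_{mi}=\infty$ for $i,j<m$. Then $D=D^\circ=\{ye+we_m:\ y,w\in\R\}$. Apply Proposition \ref{real} with $q=2$ and $G^\ell=W^0_{\ell m}-\id$. At $a=ye+we_m$ we get $H_m(a,p)=p_m$ and
\begin{equation}\label{mix}
H_i(a,p)=\frac12\sum_{\ell=1}^2\max_{j<m}\big\{p_j+\mathbf 1_{[j=\ell]}\,w^+\big\},\qquad i<m.
\end{equation}
For a constant profit $p$ the limit is $Y_t=S_{T-t}(0,p)=y_te+w_te_m$. By the semigroup identity and Proposition \ref{ham}$(ii)$, it solves $-\dot Y=H(Y,p)$ with $Y_T=0$.

Suppose that $G'$ exists. Fix $j<m$ and $a=ye+we_m$ with $w>0$. Take $p$ such that $p_j\geq p_l+w$ for all $l\neq j,m$. As long as $0\leq w_t\leq w$, the right-hand side of (\ref{mix}) at $Y_t$ equals $p_j+\beta w_t$, where $\beta=1/2$ if $j\leq2$ and $\beta=0$ otherwise. Then $-\dot w_t=p_m-p_j-\beta w_t$. Choose $p_m>p_j$ so that $w_0=w$; the function $w_t$ then decreases from $w$ to $0$. Add a constant to all the coordinates of $p$ so that $y_0=y$.

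Since $Y$ is a supersolution for $p+G'$, we have $G'_j(Y_t)\leq w_t/2$ and $G'_m(Y_t)\leq0$ for almost every $t$. Lower semicontinuity at $Y_0=a$ gives
\begin{equation}\label{bound}
G'_j(ye+we_m)\leq w/2\quad(j<m),\qquad G'_m(ye+we_m)\leq0,
\end{equation}
for all $y\in\R$ and $w>0$.

Now take $p=e_m$. Then (\ref{mix}) equals $w^+$, so $Y^m_t=T-t$ and $Y^j_t=T-t-w_t$ for $j<m$, with $w_t=1-\exp(-(T-t))$. Define $\hat Y$ in the same way with $\hat w_t=2-2\exp(-(T-t)/2)$. For $j<m$ we have $-d\hat Y^j_t/dt=\hat w_t/2$. By (\ref{bound}), $\hat Y$ is a supersolution for $p+G'$. But $\hat w_t>w_t$ for $t<T$, so $\hat Y^j_t<Y^j_t$. This contradicts the minimality of $Y$. $\Box$

\section{Examples}

\begin{exa}\rm
Let $m=2$, $d=1$, $g^n_{12}=2\alpha\sin^2nx$ and $g^n_{21}=2\alpha\cos^2nx$. These costs are $\alpha$-admissible. In any fixed time interval the Brownian motion meets both zero sets with probability tending to one. Hence $\bar g=0$ along every convergent subsequence. By Corollary \ref{two}, at positive times the values converge to those of the problem without switching costs.
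\end{exa}

In the next two examples $m=3$ and $\bar g_{ij}=\infty$ for $i\neq j$, so that $D^\circ=\R^3$.

\begin{exa}\rm
Suppose that lists of prices $(c_2,c_3)$ for leaving mode 1 arrive at Poisson times. They produce a term
\[
G_1(a)=\int\big(\max(a_2-c_2,a_3-c_3)-a_1\big)^+\nu(dc_2,dc_3),
\]
whose zero set is stable under the coordinatewise maximum. Now let $G=W^0_{12}\circ\frac12(\id+W^0_{23})-\id$. It is an effective term by Theorem \ref{class}, and
\[
G_1(a)=\Big(\frac12a_2+\frac12\max(a_2,a_3)-a_1\Big)^+.
\]
This function vanishes at $(0,-1,1)$ and $(0,-3,3)$, and equals $1$ at their maximum $(0,-1,3)$. So the description of Corollary \ref{two} does not extend to three modes. Here the manager enters a bad mode in the hope of an offer which may not come.
\end{exa}

\begin{exa}\rm
Let $G_1(a)=(\frac12a_2+\frac12a_3-a_1)^+$ and $G_2=G_3=0$. Then $p+G$ is convex and satisfies (\ref{prop}), but it is not an effective Hamiltonian. Indeed, dividing (\ref{vol}) by $h$ shows that every effective term satisfies
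\[
|G(0,1,1)|\leq|G(0,2,-2)|+|G(0,-2,2)|.
\]
Here the left-hand side is $1$ and the right-hand side is $0$.
\end{exa}

\section{Appendix}

\noindent\textit{Proof of Lemma \ref{device}.} Fix $M$. We show that the set of $R\in\TT$ which can be imitated with every accuracy contains the generators of $\TT$ and is stable under its two operations. The profit is zero throughout, and $\osc a\leq M$. Every value with terminal reward $a$, and every $Ra$, lies between $a$ and $(\max a)e$, and so has oscillation at most $M$.

If a terminal reward $\zeta$ satisfies $\osc\zeta\leq M$, a strategy earns at most $\min\zeta$ on the event where it pays $M$ for a switch. Hence, under the constant cost $M$,
\begin{equation}\label{const}
\EE^0_{s,t}[\zeta]=E[\zeta|\F_s].
\end{equation}

\textbf{Step 1.} The constant cost imitates $\id$. For $W^c_{ij}$ let $g_{ij}$ depend on $t$ only, with minimum $c'=\min(c+\eta,M)$, and let the other off-diagonal entries equal $M$. The only switch which can be useful is a single one from $i$ to $j$. The value is $W^{c'}_{ij}a$, which is within $\eta$ of $W^c_{ij}a$.

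\textbf{Step 2.} To imitate $R_1\circ R_2$, place a cost which imitates $R_2$ after one which imitates $R_1$. By dynamic programming and (\ref{contr}), the error is at most the sum of the two accuracies.

\textbf{Step 3.} Let $R=\pi_1R_1+\pi_2R_2$, with $\pi_1,\pi_2>0$ and $\pi_1+\pi_2=1$. Using slabs, choose continuous $\mathbb Z^d$-periodic functions $\phi_1,\phi_2:\R^d\to[0,1]$ with disjoint supports, periodic sets $A_l$ with densities in $[\pi_l-\eta,\pi_l]$, and $r>0$ such that $\phi_l=1$ within distance $r$ of $A_l$. Choose $\theta'>0$ so that a Brownian motion moves by $r$ before time $\theta'$ with probability at most $\eta$.

Let $g^l$ imitate $R_l$ with accuracy $\eta$. After rescaling, and extending by the constant $M$, we may assume that both have duration $\theta'$. For $\Theta>0$ and $i\neq j$, let $g_{ij}=M$ on $[0,\Theta]$ and
\[
g_{ij}(\Theta+t,x)=M-\sum_{l=1}^2\phi_l(x)\big(M-g^l_{ij}(t,x)\big),\qquad0\leq t\leq\theta'.
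\]
This cost is $M$-simple and $\mathbb Z^d$-periodic.

Start from $x\in A_l$ at time $\Theta$. The costs $g(\Theta+\cdot,\cdot)$ and $g^l$ agree along the path until it has moved by $r$. A strategy for one of them, stopped at that time, can be used for the other, with an expected loss of at most $M\eta$. Therefore
\[
|S_{\Theta,\Theta+\theta'}(a,0,x)-R_la|\leq(1+M)\eta,\qquad x\in A_l.
\]
For every $x$ this value is within $M$ of $a$. By (\ref{const}),
\[
S_{0,\Theta+\theta'}(a,0,x)=E\,S_{\Theta,\Theta+\theta'}(a,0,x+B_\Theta).
\]
For large $\Theta$ we have $|P[x+B_\Theta\in A_l]-\pi_l|\leq2\eta$ for all $x$ and $l=1,2$. The last expectation is then within $(1+9M)\eta$ of $Ra$. Since $\eta$ is arbitrary, the proof is complete. $\Box$

\begin{thebibliography}{99}
\small
\bibitem{AP} H. Attouch, C. Picard, Variational inequalities with varying obstacles: the general form of the limit problem, J. Funct. Anal. 50 (1983).
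\bibitem{BS} G. Barles, P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, Asymptotic Anal. 4 (1991).
\bibitem{BDM} J. Baxter, G. Dal Maso, U. Mosco, Stopping times and $\Gamma$-convergence, Trans. Amer. Math. Soc. 303 (1987).
\bibitem{CaM} L. Caffarelli, A. Mellet, Random homogenization of an obstacle problem, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009).
\bibitem{CM} D. Cioranescu, F. Murat, Un terme \'etrange venu d'ailleurs, Coll\`ege de France Seminar, Vols. II and III, Pitman, 1982.
\bibitem{DDV} G. Dal Maso, A. Defranceschi, E. Vitali, Integral representation for a class of $C^1$-convex functionals, J. Math. Pures Appl. 73 (1994).
\bibitem{DL} G. Dal Maso, P. Longo, $\Gamma$-limits of obstacles, Ann. Mat. Pura Appl. 128 (1981).
\bibitem{DM} C. Dellacherie, P.-A. Meyer, Probabilities and Potential B, North-Holland, 1982.
\bibitem{DHP} B. Djehiche, S. Hamad\`ene, A. Popier, A finite horizon optimal multiple switching problem, SIAM J. Control Optim. 48 (2009).
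\bibitem{E} B. El Asri, Stochastic optimal multi-modes switching with a viscosity solution approach, arXiv:1102.1256.
\bibitem{EH} B. El Asri, S. Hamad\`ene, The finite horizon optimal multi-modes switching problem: the viscosity solution approach, Appl. Math. Optim. 60 (2009).
\bibitem{EK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique, Lecture Notes in Math. 876, Springer, 1981.
\bibitem{F} M. Focardi, Vector-valued obstacle problems for non-local energies, Discrete Contin. Dyn. Syst. Ser. B 17 (2012).
\bibitem{HM} S. Hamad\`ene, M.-A. Morlais, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem, Appl. Math. Optim. 67 (2013); arXiv:1104.2689.
\bibitem{HZ} S. Hamad\`ene, J. Zhang, Switching problem and related system of reflected backward SDEs, Stochastic Process. Appl. 120 (2010).
\bibitem{K} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, Probab. Theory Related Fields 117 (2000).
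\bibitem{LW} G. Liang, W. Wei, Optimal switching at Poisson random intervention times, arXiv:1309.5608.
\bibitem{M} R. Martyr, Finite-horizon optimal multiple switching with signed switching costs, Math. Oper. Res. 41 (2016).
\bibitem{MT} H. Mitake, H. V. Tran, Homogenization of weakly coupled systems of Hamilton--Jacobi equations with fast switching rates, arXiv:1204.2748.
\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, Systems Control Lett. 14 (1990).
\bibitem{P} S. Peng, Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type, Probab. Theory Related Fields 113 (1999).
\bibitem{R} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\end{thebibliography}

\end{document}
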